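\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fh}{\hat f}
\newcommand{\rna}{\rho_{\mathrm{na}}}
\newcommand{\rloc}{\rho_{\mathrm{loc}}}
\newcommand{\rtk}{\rho_{\mathrm{tk}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Optimal running-time tails for turnkey unbiased estimation]{Optimal
running-time tails for turnkey unbiased estimation of the reciprocal and the
logarithm of a mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
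Given independent copies of a non-negative variable $X$ with mean $m>0$ and
finite, non-zero variance, we ask how light the tail of the sample size can be
for an unbiased, finite-variance estimator of $1/m$ or $\log m$. Call such an
estimator turnkey if it has these properties for every non-negative input law
with positive mean and finite variance. We prove that the best exponential decay
rate that turnkey estimators can approach at a given law is exactly
$\inf_{s\ge2}\Lambda(s)$, where $\Lambda(s)=-\log\min_a\E|1-aX|^s$. This rate is
positive if and only if $X$ has an exponential moment. If the estimator only has
to work near the given law, the best rate is $\Lambda(2)$ for sample sizes drawn
independently of the inputs, and $\inf_{1<s<2}\Lambda(s)/(1-s/2)$ for arbitrary
stopping rules. The value $\Lambda(2)$ is the threshold in the sufficient
condition of Chopin, Crucinio and Singh for Taylor-based estimators, so no
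estimator of the first or second kind can go beyond that threshold. No single
turnkey estimator is optimal at all laws. We give a simple one, which needs no
tuning, and whose rate is at least a universal multiple of the optimal rate
whenever the latter is at most one.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}

Let $X_1,X_2,\ldots$ be independent and identically distributed (IID) copies of a
variable $X\geq0$ with law $P$, mean $m>0$ and variance $\sigma^2<\infty$. We
write $\PP$ for the set of all such laws. The goal is to estimate $f(m)$ without
bias, where $f(x)=1/x$ or $f(x)=\log x$. Typically $X$ is an importance weight
and $m$ is a likelihood or a normalising constant.

An \emph{estimator} has access to the inputs and to an independent source of
randomness $\xi$ with a fixed law. It reads $N$ inputs, where $N$ is a stopping
time for $(\sigma(\xi,X_1,\ldots,X_n))_{n\ge0}$, and returns a real number $\fh$
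that is a measurable function of $(\xi,X_1,\ldots,X_N)$. We call $N$ the running
time. The estimator is
\begin{itemize}
\item \emph{valid at} $Q\in\PP$ if, when the inputs have law $Q$, $N$ is almost
surely finite, $\E[\fh^2]<\infty$ and $\E[\fh]=f(m_Q)$, where $m_Q$ is the mean
of $Q$;
\item \emph{locally valid at} $P$ if, for some $\varepsilon\in(0,1)$, it is valid
at every $Q\ll P$ with $|\mathrm{d}Q/\mathrm{d}P-1|\le\varepsilon$;
\item \emph{turnkey} if it is valid at every $Q\in\PP$;
\item \emph{non-adaptive} if $N$ is a function of $\xi$ alone.
\end{itemize}
Local validity is a very weak requirement, whose role is to exclude the constant
$\fh=f(m)$. We measure the running time through its \emph{tail exponent}
\begin{equation}\label{eq:exponent}
\rho(\fh,P):=\liminf_{n\to\infty}-\frac1n\log\pr_P(N>n)
=\sup\{\ell\ge0:\E_P[e^{\ell N}]<\infty\}.
\end{equation}
Averaging independent copies of $\fh$ makes the variance as small as one likes,
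but leaves \eqref{eq:exponent} unchanged. The exponent is therefore a feature of
the method, and not of the budget given to it.

\subsection{Motivation and contributions}

\citet{ccs} expand $f$ around a point $x_0$ and truncate the Taylor series at an
independent geometric time $R$, with $\pr(R\ge k)=(1-p)^k$. They prove that their
`simple' and `cycling' estimators have finite variance if
\begin{equation}\label{eq:ccs}
p<1-\beta^2,\qquad \beta^2:=\E[(1-X/x_0)^2]\ \ge\
\beta_\star^2:=\frac{\sigma^2}{\sigma^2+m^2}.
\end{equation}
The light tail of $R$ is one of the main attractions of their approach, in
particular for parallel runs, where one waits for the slowest worker. The
difficulty is that \eqref{eq:ccs} involves unknown moments. They estimate these
in a pilot run, and point out that finite variance is then no longer guaranteed,
however long the pilot run is.

This raises two questions. Is the threshold $1-\beta_\star^2$ an artefact of
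Taylor expansions? And can a cleverer scheme, free to adapt to the inputs for as
long as it runs, be turnkey and still have geometric tails?

We answer both by computing the best possible exponent for three classes of
estimators (Theorem~\ref{thm:main}). The threshold $1-\beta_\star^2$ cannot be
exceeded by any non-adaptive locally valid estimator, nor by any turnkey
estimator. Adaptive estimators that are only locally valid can do better, and we
say exactly how much better. For turnkey estimators, the variance of the inputs
is only the first obstacle: a geometric tail at $P$ is possible if and only if
$P$ has an exponential moment (Corollary~\ref{cor:dichotomy}).

The estimators that approach these limits (Section~\ref{sec:sum}) move their
expansion point after each input. They use knowledge of $P$, which for the
turnkey one affects the speed but not the validity. In Section~\ref{sec:untuned}
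we give a turnkey estimator that uses no such knowledge. At each non-degenerate
$P$, its exponent is at least a universal constant times the smaller of $1$ and
the optimal exponent (Theorem~\ref{thm:untuned}). We also show that this constant
cannot be $1$ (Proposition~\ref{prop:price}). The proofs are collected in the
appendices.

\subsection{Related work}

Debiasing by random truncation was developed by \citet{mcleish} and
\citet{rhee}. It was applied to Taylor series by \citet{booth}, \citet{bcg} and
\citet{lyne}, among others. The work closest to ours is that of \citet{ccs},
\citet{bcg} and \citet{moka}. These papers give conditions for finite variance,
and choose the tuning parameters, within a family of estimators that has a fixed
expansion point. They do not give bounds that hold for all estimators. Multilevel
estimators \citep{bg,shi} need no expansion point, but their running times have
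polynomial tails.

The classical lower bound for sequential unbiased estimation \citep{wolfowitz}
concerns $\E[N]$, as do the bounds of \citet{huber} and \citet{mendo} for
Bernoulli factories. \citet{jacob} study a different obstruction, the sign of the
output; our estimators of $1/m$ may be negative. For coin flips, light tails of
$N$ are known to force $f$ to be smooth; see \citet{bhandari} and the discussion
in \citet{cesa}. \citet{nacu} show that a Bernoulli factory with geometric tails
forces $f$ to be analytic. \citet{koskela} ask when geometric tails can be
obtained for a non-adaptive, $[0,1]$-valued estimator from coin flips. We are not
aware of earlier results that identify the optimal exponent for $1/m$ or
$\log m$, or that relate it to the tails of unbounded inputs.

We borrow several ideas. Our lower bounds let the parameter of the input law take
complex values, as in \citet{nacu}. Our estimators combine Newton's interpolation
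series with Russian roulette driven by the current weight, a standard device in
particle transport \citep[see][]{lyne}. Lemma~\ref{lem:switch} was suggested by
the approachability argument of \citet{blackwell}.

\subsection{Notations and standing assumptions}

Throughout, $f$ is either of the two functions above, and every result holds for
both. Unless another law is indicated, $\E$, $\pr$ and the norms $\|\cdot\|_s$
refer to $P\in\PP$. Whenever we discuss exponents at $P$, we assume that
$\sigma^2>0$. We let $\F_n=\sigma(X_1,\ldots,X_n)$, and for $s>1$ we define
\begin{equation}\label{eq:Lambda}
\Lambda(s):=-\log\min_{a\in\mathbb R}\E|1-aX|^s .
\end{equation}
If $\E[X^s]=\infty$, then $\Lambda(s)=0$. Otherwise $a\mapsto\E|1-aX|^s$ is
convex and coercive, with slope $-sm$ at $0$. The minimum is then attained at
some $a>0$, and $0<\Lambda(s)<\infty$. Note that
$\Lambda(2)=-\log\beta_\star^2$, and that $\Lambda(s)/s$ is non-increasing
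because $\|\cdot\|_s$ is non-decreasing in $s$.

\section{Limits on the tail of the running time}\label{sec:limits}

\subsection{Three optimal exponents}

Our main result shows that the function $\Lambda$ governs all three classes.

\begin{thm}\label{thm:main}
Let $P\in\PP$ with $\sigma^2>0$, and let $f(x)=1/x$ or $f(x)=\log x$. The
supremum of $\rho(\fh,P)$ is
\begin{enumerate}
\item[(i)] over the non-adaptive estimators that are locally valid at $P$,
\[\rna(P):=\Lambda(2)=\log(1+m^2/\sigma^2);\]
\item[(ii)] over all estimators that are locally valid at $P$,
\[\rloc(P):=\inf_{1<s<2}\frac{\Lambda(s)}{1-s/2};\]
\item[(iii)] over all turnkey estimators,
\[\rtk(P):=\inf_{s\ge2}\Lambda(s).\]
\end{enumerate}
\end{thm}

The theorem combines Propositions~\ref{prop:lower} and~\ref{prop:attain} below.
Since $\Lambda(s)\ge s\Lambda(2)/2$ for $s\le2$, we have
$\rtk(P)\le\rna(P)\le\rloc(P)$.

Part (i) shows that condition \eqref{eq:ccs} is sharp, up to its boundary. If $R$
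is geometric with $p>1-\beta_\star^2$ and independent of the inputs, then no
function of $(\xi,X_1,\ldots,X_R)$ is locally valid. Cycling, complete
U-statistics and other expansions of $f$ are all covered. Part (iii) shows that a
turnkey estimator cannot cross this threshold either, even if it is adaptive: it
satisfies $\limsup_n\pr(N>n)^{1/n}\ge\sigma^2/(\sigma^2+m^2)$. It also involves
every higher moment of $X$, with the following consequence.

\begin{corollary}\label{cor:dichotomy}
Let $P\in\PP$ with $\sigma^2>0$. There is a turnkey estimator with
$\rho(\fh,P)>0$ if and only if $\E[e^{\ell X}]<\infty$ for some $\ell>0$. A
non-adaptive turnkey estimator has $\rho(\fh,P)=0$ for every such $P$.
\end{corollary}

See Appendix~\ref{app:dichotomy} for a proof.

\begin{example}
If $X$ is log-normal, every turnkey estimator has $\E[e^{\ell N}]=\infty$ for all
$\ell>0$, however small the relative variance of $X$ is. In contrast,
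$\rna(P)$ is positive, and is large when the relative variance is small.
\end{example}

\begin{example}
If $X$ is Bernoulli with mean $\theta\in(0,1)$, then $\Lambda(s)=-\log(1-\theta)$
for all $s$. Thus $\rtk=\rna=-\log(1-\theta)$, which is the exponent of inverse
binomial sampling \citep{haldane}, whereas $\rloc=-2\log(1-\theta)$.
\end{example}

\subsection{Lower bounds on the tail}

The negative half of Theorem~\ref{thm:main} is the following statement.

\begin{proposition}\label{prop:lower}
Let $P\in\PP$ with $\sigma^2>0$, and let $\fh$ be locally valid at $P$. Then
$\rho(\fh,P)\le\rloc(P)$. If $\fh$ is non-adaptive, then $\rho(\fh,P)\le\rna(P)$.
If $\fh$ is turnkey, then $\rho(\fh,P)\le\rtk(P)$.
\end{proposition}

See Appendix~\ref{app:lower} for a proof. The expectation of $\fh$ is a series of
polynomials in the input law. If $N$ has a light tail, the series still converges
when the law is replaced by a \emph{signed} measure that is not too large. That
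measure cannot be allowed to have mean zero, because $f$ is singular there. By
duality, $e^{\Lambda(s)/s}$ is the infimum of the norms, with exponent
$s/(s-1)$, of the bounded signed densities with total mass one and mean zero. The
three bounds come from three ways of applying H\"older's inequality to the
series.

\section{Sum estimators with moving expansion points}\label{sec:sum}

\subsection{The general estimator}

A \emph{design} consists of $\F_n$-measurable variables $a_n>0$, $n\ge0$, and
$\kappa_n\in[0,1]$, $n\ge1$. One should think of $x_n:=1/a_n$ as the current
expansion point, and of $\kappa_n$ as the probability of continuing after the
$n$-th input. Note that $x_0$ is a constant. Let
\[
M_n:=\prod_{i=1}^n(1-a_{i-1}X_i),\qquad \Pi_n:=\prod_{i=1}^n\kappa_i .
\]
We require that $M_n=0$ whenever $\Pi_n=0$. Given independent uniform variables
$U_n$, let $N=\min\{n\ge1:U_n\ge\kappa_n\}$, so that
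$\pr(N>n\mid X_1,X_2,\ldots)=\Pi_n$. For $u\ge0$, define
\[
S(u):=\sum_{n=0}^{N-1}\frac{a_nM_n}{\Pi_n}\prod_{i=1}^n\frac1{1+a_iu},
\qquad
\bar S:=\sum_{n=0}^{N-1}\frac{a_n|M_n|}{\Pi_n}\ \ge\ |S(u)|.
\]
The estimator attached to the design is
\begin{equation}\label{eq:est}
\fh:=S(0)\quad\text{for }f(x)=1/x,\qquad
\fh:=\log x_0+(X'-x_0)S(u)\quad\text{for }f(x)=\log x.
\end{equation}
In the second case, $X'$ is one additional input, and $u$ is drawn independently
from the density $x_0/(x_0+u)^2$ on $(0,\infty)$. The additional input does not
affect exponents, so we leave it out of $N$.

When $a_n$ and $\kappa_n$ are constant, $S(0)$ is the simple estimator of
\citet{ccs} for $1/m$. In general, it is a randomly truncated Newton series whose
nodes depend on past inputs. The next lemma shows that this dependence causes no
bias.

\begin{lemma}\label{lem:valid}
Let the inputs have law $Q\in\PP$, and suppose that $N<\infty$ almost surely.
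\begin{enumerate}
\item[(a)] If $\E_Q[\bar S^2]<\infty$ and $\E_Q|M_n|\to0$, then \eqref{eq:est} is
valid at $Q$.
\item[(b)] The two conditions of \emph{(a)} hold if the $a_n$ are bounded by a
constant, $\sum_na_n=\infty$ almost surely, and there are $c>0$ and finite
$\F_n$-measurable variables $L_n\ge0$ such that
\[
M_n^2\le\Pi_nL_n,\qquad \E_Q[L_{n+1}\mid\F_n]\le e^{-ca_n}L_n .
\]
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:valid} for a proof.

\subsection{Attaining the bounds}

Estimators of this form are enough to match all three lower bounds.

\begin{proposition}\label{prop:attain}
Let $P\in\PP$ with $\sigma^2>0$. In each of the three classes of
Theorem~\ref{thm:main}, there are estimators of the form \eqref{eq:est} whose
exponents at $P$ are arbitrarily close to the stated value. The turnkey ones may
be chosen so that $\E_Q[N^2]<\infty$ for every $Q\in\PP$.
\end{proposition}

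See Appendices~\ref{app:switch}--\ref{app:tk} for a proof. The best $a$ in
\eqref{eq:Lambda} depends on $s$, while the exponents in (ii) and (iii) involve a
whole range of values of $s$. The designs therefore track a weight, and use the
expansion point that suits a larger $s$ when that weight is larger. In case
(iii), $a_n$ tends to zero as the weight grows, and this is what keeps the
variance finite under every other law.

\section{Estimation without tuning}\label{sec:untuned}

\subsection{A turnkey estimator}

The designs above depend on $P$. We now give one that does not. Start from any
$x_0>0$, say $x_0=1$, and let
\begin{equation}\label{eq:untuned}
x_{n+1}:=\max\Big(2X_{n+1},\ x_n-\frac{X_{n+1}}2\Big),\qquad
\kappa_{n+1}:=\frac{|x_n-X_{n+1}|}{x_{n+1}} .
\end{equation}
The expansion point is thus a running maximum that leaks. One checks that
$x_{n+1}>0$, that $\kappa_{n+1}\le1$, and that $\Pi_n=|M_n|x_0/x_n$. Hence all the
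terms of $\bar S$ equal $1/x_0$, and the estimator of $1/m$ is a signed count,
$\fh=x_0^{-1}\sum_{n<N}\sgn(M_n)$. The whole procedure is as follows.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $x=x_0$, $w=1/x_0$ and $S=0$. For $1/m$, set $u=0$. For $\log m$, draw
an input $X'$ and a uniform variable $U$, and set $u=x_0U/(1-U)$.
\item Add $w$ to $S$. Draw an input $X$ and set $x'=\max(2X,x-X/2)$.
\item With probability $|x-X|/x'$, multiply $w$ by $\sgn(x-X)\,x'/(x'+u)$, set
$x=x'$ and go back to Step 2.
\item Return $S$ for $1/m$, or $\log x_0+(X'-x_0)S$ for $\log m$.
\end{enumerate}
\medskip

\begin{thm}\label{thm:untuned}
For any $x_0>0$, Algorithm~1 is turnkey. For every $P\in\PP$,
\[
\E[N^2]^{1/2}\le\frac{4x_0}{m}+152\Big(1+\frac{\sigma^2}{m^2}\Big),
\]
and, if $\sigma^2>0$,
\[
\rho(\fh,P)\ge\frac{1}{4800}\min\{1,\rtk(P)\}.
\]
\end{thm}

See Appendix~\ref{app:untuned} for a proof; we have not tried to optimise the
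constants. In particular, this single algorithm has geometric tails at every
non-degenerate law at which some turnkey estimator has them. The minimum with $1$
plays no role when $\sigma^2\ge m^2$, since then $\rtk(P)\le\log2$.

\subsection{The price of not knowing $P$}

Some loss in Theorem~\ref{thm:untuned} is unavoidable, even for two-point laws.

\begin{proposition}\label{prop:price}
For $t>1$, let $P_\theta$ put mass $\theta$ at $t$ and mass $1-\theta$ at $1$. If
$t$ is large enough, then $\rtk(P_\theta)\le1$ for each
$\theta\in\{1/2,1/t,1/t^2\}$, and no turnkey estimator satisfies
$\rho(\fh,P_\theta)=\rtk(P_\theta)$ for all three values of $\theta$.
\end{proposition}

See Appendix~\ref{app:price} for a proof.

\section{Conclusion}

For $1/m$ and $\log m$, the tuning problem met by \citet{ccs} has no complete
solution. No estimator has finite variance and geometric running-time tails at
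every law of $\PP$. Where both can be had, the exponent of a turnkey estimator
never exceeds the one allowed by \eqref{eq:ccs}. Their advice to reduce the
variance of the inputs first is thus supported by a bound on all turnkey methods,
and Corollary~\ref{cor:dichotomy} adds that the tails of the inputs matter as
well.

Our exponents are asymptotic in $n$. They say nothing about the constant in front
of the exponential, nor about the size of the variance, and both may be large for
the designs of Proposition~\ref{prop:attain}. We do not know the best constant in
the second bound of Theorem~\ref{thm:untuned}.

\appendix

\section{Proofs of Section~\ref{sec:limits}}\label{app:lower}

In this appendix, $s\in(1,\infty)$ and $r=s/(s-1)$. For a function $g$, we write
$\E[g]$ and $\|g\|_r$ for $\E[g(X)]$ and $\|g(X)\|_r$. If $Q$ has density $g$
with respect to $P$, and $Y$ is a function of $(\xi,X_1,\ldots,X_n)$ that is
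non-negative or $Q$-integrable, then
\begin{equation}\label{eq:com}
\E_Q[Y]=\E\Big[Y\prod_{i=1}^ng(X_i)\Big].
\end{equation}
This applies in particular to $Y=\fh\ind{N=n}$ and to its square.

\subsection{Signed densities with mean zero}

\begin{lemma}\label{lem:dual}
If $A>e^{\Lambda(s)/s}$, there is a bounded real function $q$ such that
$\E[q]=1$, $\E[Xq(X)]=0$ and $\|q\|_r<A$.
\end{lemma}

\begin{proof}
Let $V=\{q\in L^\infty(P):\E[Xq(X)]=0\}$. If the claim fails, then
$|\E[q]|\le\|q\|_r/A$ for all $q\in V$. By the Hahn--Banach theorem, there is
$\psi\in L^s(P)$ such that $\|\psi\|_s\le1/A$ and $\E[q]=\E[q\psi]$ on $V$. The
linear form $q\mapsto\E[q(1-\psi)]$ on $L^\infty(P)$ vanishes on the kernel of
$q\mapsto\E[Xq(X)]$, so it is a multiple of that form. Hence $\psi(X)=1-aX$
almost surely, for some $a$. This gives $e^{-\Lambda(s)/s}\le\|\psi\|_s\le1/A$, a
contradiction.
\end{proof}

\subsection{Analytic continuation}

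For a bounded function $g>0$, let
\[
b_n(g):=\E\Big[|\fh|\ind{N=n}\prod_{i=1}^ng(X_i)\Big].
\]

\begin{lemma}\label{lem:cont}
Let $\fh$ be locally valid at $P$, and let $A>0$. Suppose that
$\sum_nb_n(g)<\infty$ for every bounded $g>0$ with $\|g\|_r<A$. Then
$\log A\le\Lambda(s)/s$.
\end{lemma}

\begin{proof}
Suppose not, and take $q$ from Lemma~\ref{lem:dual}. For $z\in\mathbb C$, let
$q_z=1+z(q-1)$ and
\[
F(z):=\sum_{n\ge0}\E\Big[\fh\ind{N=n}\prod_{i=1}^nq_z(X_i)\Big].
\]
Each term is a polynomial in $z$. Let $B=\sup|q-1|>0$, and choose $\delta>0$ such
that $\|q\|_r+\delta B<A$. Fix $t\in[0,1]$ and let $g=|q_t|+\delta B$. Since
$\|q\|_r\ge1$, convexity gives $\|q_t\|_r\le\|q\|_r$, and so $\|g\|_r<A$. If
$|z-t|\le\delta$, then $|q_z|\le g$, so the $n$-th term of $F(z)$ has modulus at
most $b_n(g)$. The series thus converges uniformly on this disc. It follows that
$F$ is holomorphic in a neighbourhood of $[0,1]$.

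For small $t>0$, $q_t$ is a probability density that is uniformly close to $1$,
and the corresponding law has mean $(1-t)m$. Local validity and \eqref{eq:com}
give $F(t)=f((1-t)m)$. Both sides are analytic on $[0,1)$, so they agree on that
interval. As $t\uparrow1$, the left-hand side stays bounded and the right-hand
side does not.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We may assume that $\rho(\fh,P)>0$. Fix $0<\rho<\rho(\fh,P)$, so that
$\pr(N=n)\le Ce^{-\rho n}$ for some $C$. Let $g>0$ be bounded, and let
$G_n=\prod_{i=1}^ng(X_i)$. Note that $\|G_n\|_r=\|g\|_r^n$.

\emph{General case.} Let $1<s<2$. H\"older's inequality, with
$\frac12+\frac1r+(\frac1s-\frac12)=1$, gives
\[
b_n(g)\le\|\fh\|_2\,\|g\|_r^n\,\pr(N=n)^{1/s-1/2}.
\]
Lemma~\ref{lem:cont} applies with $\log A=\rho(1/s-1/2)$, and yields
$\rho\le\Lambda(s)/(1-s/2)$.

\emph{Non-adaptive case.} Let $s=r=2$. Since $N$ and $G_n$ are independent, the
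Cauchy--Schwarz inequality gives
$b_n(g)\le\|\fh\|_2\,\|g\|_2^n\,\pr(N=n)^{1/2}$. Lemma~\ref{lem:cont} applies
with $\log A=\rho/2$, and yields $\rho\le\Lambda(2)$.

\emph{Turnkey case.} Let $s\ge2$, so that $r\le2$. The law $Q$ with density
$g^r/\E[g^r]$ belongs to $\PP$, because $g$ is bounded and positive. Hence
$\E_Q[\fh^2]<\infty$. Write
\[
|\fh|\ind{N=n}G_n=\big(|\fh|\ind{N=n}G_n^{r/2}\big)\times G_n^{1-r/2}\times
\ind{N=n},
\]
and apply H\"older's inequality with $\frac12+(\frac1r-\frac12)+\frac1s=1$. (The
middle factor is $1$ if $r=2$.) By \eqref{eq:com},
\begin{align*}
b_n(g)&\le\big(\E[g^r]^n\,\E_Q[\fh^2]\big)^{1/2}\;\E[g^r]^{n(1/r-1/2)}\;
\pr(N=n)^{1/s}\\
&=\E_Q[\fh^2]^{1/2}\,\|g\|_r^n\,\pr(N=n)^{1/s}.
\end{align*}
Lemma~\ref{lem:cont} applies with $\log A=\rho/s$, and yields
$\rho\le\Lambda(s)$.

In each case, we conclude by letting $\rho\uparrow\rho(\fh,P)$ and taking the
infimum over $s$. \qed

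\section{Proofs of Section~\ref{sec:sum}}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

All expectations in this proof are under $Q$, and we write $m$ for $m_Q$.

(a) We have $\sum_n\E[a_n|M_n|]=\E[\bar S]<\infty$. By induction, each $M_n$ is
integrable. Fix $u\ge0$ and let $Y_n=M_n\prod_{i=0}^{n-1}(1+a_iu)^{-1}$. Since
$a_n$ is $\F_n$-measurable,
\[
\E[Y_{n+1}\mid\F_n]=Y_n\frac{1-a_nm}{1+a_nu}=Y_n-(m+u)\frac{a_nY_n}{1+a_nu}.
\]
We take expectations and sum over $n$, using $Y_0=1$ and
$|\E[Y_n]|\le\E|M_n|\to0$. By Fubini's theorem,
\[
1=(m+u)\sum_{n\ge0}\E\Big[a_nM_n\prod_{i=0}^n\frac1{1+a_iu}\Big]
=\frac{m+u}{1+a_0u}\,\E[S(u)].
\]
Taking $u=0$ gives $\E[S(0)]=1/m$. For the logarithm, we integrate over $u$:
\[
\E[\fh]=\log x_0+(m-x_0)\int_0^\infty\frac{\mathrm du}{(x_0+u)(m+u)}=\log m .
\]
Both estimators are square-integrable, because $|S(u)|\le\bar S$ and $X'$ is
independent of $\bar S$.

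(b) Let $H_n=\exp(\frac c2\sum_{i<n}a_i)$. As the $a_n$ are bounded, there is
$c'>0$ such that $e^{-ca_n/2}\le1-c'a_n$. Then
$c'a_n/H_n\le1/H_n-1/H_{n+1}$ and
\[
\E[H_{n+1}L_{n+1}\mid\F_n]\le(1-c'a_n)H_nL_n .
\]
Therefore
\[
\sum_n\frac{a_n}{H_n}\le\frac1{c'},\qquad \E[H_nL_n]\le L_0,\qquad
\sum_n\E[a_nH_nL_n]\le\frac{L_0}{c'} .
\]
By the Cauchy--Schwarz inequality,
\[
\E[\bar S^2]\le\frac1{c'}\sum_n\E\Big[a_nH_n\frac{M_n^2}{\Pi_n^2}\ind{N>n}\Big]
\le\frac1{c'}\sum_n\E[a_nH_nL_n]<\infty .
\]
Finally, $M_n^2\le L_n$, so $(\E|M_n|)^2\le\E[H_nL_n]\,\E[1/H_n]$. This tends to
zero by dominated convergence. \qed

\subsection{A switching lemma}\label{app:switch}

The next lemma combines steps that each contract only two neighbouring powers of
a weight.

\begin{lemma}\label{lem:switch}
Let $J\in\{1,2,\ldots,\infty\}$ and $\eta,\lambda>0$. Let $1\le s_0<s_1<\cdots$
be indexed by the integers $0\le i\le J$. Let $Z_1,Z_2,\ldots$ be non-negative
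random variables, indexed by the integers $1\le j\le J$, such that
$B_i:=\max(1,\sup_j\E[Z_j^{s_i}])<\infty$ for each $i$, and
\[
\E[Z_j^{s_{j-1}}]\le\lambda,\qquad\E[Z_j^{s_j}]\le\lambda\qquad\text{for each }j.
\]
Then there are weights $w_0=1$ and $w_i>0$, and a partition of $[1,\infty)$ into
intervals $I_j=[\tau_{j-1},\tau_j)$, with the following property. The function
$\Phi(v)=\sum_iw_iv^{s_i}$ is finite on $[0,\infty)$, and for $v\in I_j$,
\begin{equation}\label{eq:switch}
\E\big[\min(1,vZ_j)^{s_0}\,\Phi(\max(1,vZ_j))\big]\le\lambda_\eta\Phi(v),
\qquad\lambda_\eta:=(1+\eta)(\lambda+2\eta).
\end{equation}
For $1\le j<J$, the $\tau_j$ may be taken larger than any prescribed numbers.
\end{lemma}

\begin{proof}
Let $\tau_0=1$. Given $\tau_{j-1}$, choose $w_j>0$ such that
$w_jB_j\tau_{j-1}^{s_j}\le\eta2^{-j}$. If $j=J$, let $\tau_j=\infty$. Otherwise,
choose $\tau_j\ge\tau_{j-1}+1$ larger than the prescribed number, and so large
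that
\[
\sum_{i<j}w_iB_iv^{s_i}\le\eta w_jv^{s_j}\qquad\text{for all }v\ge\tau_j .
\]
Then $\Phi$ is finite, $\Phi(1)\le1+\eta$ and $\Phi(v)\ge v^{s_0}$.

Let $v\in I_j$, and consider $\E[\Phi(vZ_j)]=\sum_iw_iv^{s_i}\E[Z_j^{s_i}]$. The
terms $i=j-1$ and $i=j$ contribute at most $\lambda\Phi(v)$. The terms $i<j-1$
contribute at most $\eta\Phi(v)$, since $v\ge\tau_{j-1}$. The terms $i>j$
contribute at most $\eta\le\eta\Phi(v)$, since $v\le\tau_{i-1}$ for those $i$.
Thus $\E[\Phi(vZ_j)]\le(\lambda+2\eta)\Phi(v)$. It remains to note that
$\min(1,y)^{s_0}\Phi(\max(1,y))\le(1+\eta)\Phi(y)$ for all $y\ge0$.
\end{proof}

We shall apply the lemma with $Z_j=\gamma_j|1-\alpha_jX|$, for some positive
constants $\alpha_j$ and $\gamma_j$. We then let $W_0=1$ and, when $W_n\in I_j$,
\begin{equation}\label{eq:W}
a_n=\alpha_j,\qquad V_{n+1}=\gamma_j|1-\alpha_jX_{n+1}|\,W_n,\qquad
W_{n+1}=\max(1,V_{n+1}).
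\end{equation}
If $\kappa_{n+1}\le\min(1,V_{n+1})^{s_0}$, then \eqref{eq:switch} gives, under
$P$,
\begin{equation}\label{eq:drift}
\E[\Pi_{n+1}\Phi(W_{n+1})\mid\F_n]\le\lambda_\eta\Pi_n\Phi(W_n).
\end{equation}
Since $\Phi(W_n)\ge1$, it follows that $\pr(N>n)\le\Phi(1)\lambda_\eta^n$.

\subsection{Proof of Proposition~\ref{prop:attain}, locally valid estimators}

In this section, $Q$ is any law with
$|\mathrm dQ/\mathrm dP-1|\le\varepsilon$. The mean of a non-negative function of
one input is then at most $1+\varepsilon$ times larger under $Q$ than under $P$.

\emph{Non-adaptive case.} This case is essentially due to \citet{ccs}. Take
$a_n=m/\E[X^2]$, $\kappa_n=\kappa\in(\beta_\star^2,1)$ and
$L_n=M_n^2/\kappa^n$. Then
$\E_Q[L_{n+1}\mid\F_n]\le(1+\varepsilon)\beta_\star^2L_n/\kappa$, so
Lemma~\ref{lem:valid} applies if $\varepsilon$ is small. The exponent is
$-\log\kappa$, which tends to $\Lambda(2)$ as $\kappa\downarrow\beta_\star^2$.

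\emph{Adaptive case.} Fix $0<\rho<\rloc(P)$, and let
$\delta=(1-\rho/\rloc(P))\Lambda(2)/2>0$. For $1<s\le2$, we have both
$\Lambda(s)\ge\rloc(P)(1-s/2)$ and $\Lambda(s)\ge\Lambda(2)/2$. A convex
combination of these two bounds gives
\[
\Lambda(s)+\rho s/2\ge\rho+\delta .
\]
For a finite $J$, let $s_j=2^{j/J}$, so that $s_0=1$ and $s_J=2$. Let
$\alpha_j>0$ attain the minimum in \eqref{eq:Lambda} for $s=s_j$, and let
$\gamma_j=e^{-\rho/2}$. Then $\E[Z_j^{s_j}]\le e^{-\rho-\delta}$. By Jensen's
inequality, the hypotheses of Lemma~\ref{lem:switch} hold with
$\lambda=\exp\{-2^{-1/J}(\rho+\delta)\}$. Choose $J$ large, and $\eta$ and
$\varepsilon$ small, so that
$(1+\varepsilon)\lambda_\eta\le e^{-\rho-\delta/2}$.

Use \eqref{eq:W} with $\kappa_{n+1}=\min(1,V_{n+1})$. Since
$\kappa_{n+1}W_{n+1}=V_{n+1}$, we have $|M_n|=e^{\rho n/2}\Pi_nW_n$. Let
$L_n=e^{\rho n}\Pi_n\Phi(W_n)/w_J$. Then $M_n^2\le\Pi_nL_n$, because
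$\Phi(v)\ge w_Jv^2$. By \eqref{eq:drift},
\[
\E_Q[L_{n+1}\mid\F_n]\le e^{-\delta/2}L_n .
\]
In particular, $\pr_Q(N>n)=\E_Q[\Pi_n]\le\Phi(1)e^{-\rho n}$. As $a_n$ takes
finitely many values, Lemma~\ref{lem:valid} shows that the estimator is valid at
$Q$. Its exponent at $P$ is at least $\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:attain}, turnkey estimators}
\label{app:tk}

If $\rtk(P)=0$, we may use Algorithm~1; the proof of Theorem~\ref{thm:untuned}
does not rely on this section. Otherwise, all the moments of $P$ are finite, and
we fix $0<\eta<\rho<\rtk(P)$.

\subsubsection{The design}

Let $J=\infty$ and $s_j=2(1+\eta)^j$. Let $\alpha_j$ be the smallest $a\ge0$ such
that $\E|1-aX|^{s_j}\le e^{-\rho}$. It exists because $\Lambda(s_j)>\rho$, and it
is positive.

We claim that $\alpha_j\to0$. Suppose that $\alpha_j\ge a>0$ for infinitely many
$j$. By convexity, $\E|1-aX|^{s_j}\le1$ for those $j$, and therefore $aX\le2$
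almost surely. Then
\[
\E|1-aX/2|^{s_j}\to\pr(X=0)\le e^{-\Lambda(2)}<e^{-\rho},
\]
so $\alpha_j\le a/2$ for all large $j$. This is a contradiction.

Let $\delta_j=\min(\alpha_j^2,\eta/s_j)$ and $\gamma_j=e^{\delta_j}$. Both
$\alpha_j$ and $\gamma_j$ are bounded, so each $B_i$ is finite. Moreover,
$\E[Z_j^{s_j}]\le e^{\eta-\rho}$. By Jensen's inequality,
Lemma~\ref{lem:switch} applies with $\lambda=e^{(\eta-\rho)/(1+\eta)}$. We choose
the thresholds so that
\begin{equation}\label{eq:tau}
\tau_{j-1}\ge\exp(\delta_j^{-2})\qquad\text{for }j\ge2 .
\end{equation}
Use \eqref{eq:W}. Set $d_n=\delta_j$ when $W_n\in I_j$, and
\[
\kappa_{n+1}=e^{-d_n}\min(1,V_{n+1})^2,\qquad D_n=\exp\Big(-\sum_{i<n}d_i\Big).
\]
Then $\kappa_{n+1}W_{n+1}^2=e^{d_n}(1-a_nX_{n+1})^2W_n^2$, and hence
\begin{equation}\label{eq:MD}
M_n^2=\Pi_nD_nW_n^2 .
\end{equation}
By \eqref{eq:drift}, the exponent at $P$ is at least $-\log\lambda_\eta$, which
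tends to $\rho$ as $\eta\to0$. It remains to prove validity at an arbitrary
$Q\in\PP$.

\subsubsection{Termination under $Q$}

There is $C\ge1$ such that $\gamma_j|1-\alpha_jx|\le C(1+x)$ for all $j$ and all
$x\ge0$. Thus $\max_{i\le n}W_i\le\prod_{i=1}^nC(1+X_i)$. Let
$b=1+\log\{C(1+m_Q)\}$. By Markov's inequality, $\max_{i\le n}W_i\le e^{bn}$ with
$Q$-probability at least $1-e^{-n}$. On this event, \eqref{eq:tau} gives
$d_i\ge\min\{\delta_1,(bn)^{-1/2}\}$ for all $i<n$, and so
\[
\sum_{i<n}d_i\ge\min\{n\delta_1,\sqrt{n/b}\}.
\]
It follows that $\pr_Q(N>n)\le\E_Q[D_n]=O(e^{-\sqrt{n/b}})$, so $N$ has finite
moments of all orders. It also follows that $\sum_nd_n=\infty$ almost surely.
Since $d_n\le a_n^2$ and the $a_n$ are bounded, $\sum_na_n=\infty$ almost surely.

\subsubsection{Variance under $Q$}

Let $L_n=D_n(K+W_n^2)$, for a constant $K$ chosen below. By \eqref{eq:MD},
$M_n^2\le\Pi_nL_n$. Let
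\[
\nu_j=e^{\delta_j}\E_Q[(1-\alpha_jX)^2]=1-2\alpha_jm_Q+O(\alpha_j^2).
\]
Since $W_{n+1}^2\le1+V_{n+1}^2$, on the event $\{W_n\in I_j\}$ we have
\begin{equation}\label{eq:ratio}
\frac{\E_Q[L_{n+1}\mid\F_n]}{L_n}\le
\frac{e^{-\delta_j}K+1+\nu_jW_n^2}{K+W_n^2}.
\end{equation}
By \eqref{eq:tau}, $\alpha_j\tau_{j-1}^2\to\infty$. Hence there is $j_0$, which
does not depend on $K$, such that $1+\nu_jv^2\le(1-\alpha_jm_Q)v^2$ for all
$j>j_0$ and $v\in I_j$. For $j\le j_0$ we have $W_n<\tau_{j_0}$, so we can choose
$K$ large enough that \eqref{eq:ratio} is at most $e^{-\delta_j/2}$ for all these
$j$. For $j>j_0$, since $W_n\ge1$, \eqref{eq:ratio} is at most
$1-\alpha_jm_Q/(K+1)$. In all cases, it is at most $e^{-c\alpha_j}$ for some
$c>0$ that does not depend on $j$. Lemma~\ref{lem:valid} now shows that the
estimator is valid at $Q$. \qed

\section{Proofs of Section~\ref{sec:untuned} and of
Corollary~\ref{cor:dichotomy}}

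\subsection{From $\Lambda$ to exponential moments}

Let $h(v)=e^v-1-v$.

\begin{lemma}\label{lem:mgf}
Let $0<\rho\le\min\{1,\rtk(P)\}$ and $\ell=\rho/(600m)$. Then
$\E[h(\ell X)]\le\ell m/24$.
\end{lemma}

\begin{proof}
For an integer $k\ge2$ and $v\ge0$,
\begin{equation}\label{eq:elem}
|1-v|^k\ge1-kv+(v/2)^k .
\end{equation}
Indeed, for $v\ge2$ we have $|1-v|\ge v/2$ and $1-kv<0$. For $v\le2$, Bernoulli's
inequality gives $(1-2v+v^2)^{k/2}\ge1-kv+kv^2/2$, and $kv^2/2\ge(v/2)^k$.

Choose $a>0$ such that $\E|1-aX|^k\le e^{-\rho}$. Jensen's inequality gives
$am\ge1-e^{-\rho/k}\ge\rho/(2k)$. Inequality \eqref{eq:elem} gives
$\E[(aX/2)^k]\le kam$. Together, they imply that
$\E[X^k]\le2km(4km/\rho)^{k-1}$. Since $k^k/k!\le e^{k-1}$ and
$4e\ell m/\rho<1/50$,
\[
\E[h(\ell X)]=\sum_{k\ge2}\frac{\ell^k\E[X^k]}{k!}
\le2\ell m\sum_{k\ge2}\Big(\frac{4e\ell m}{\rho}\Big)^{k-1}
\le\frac{2\ell m}{49}.\qedhere
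\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:untuned}}\label{app:untuned}

Consider one step of \eqref{eq:untuned}, from $x$ to $x'$, with input $X$ and
continuation probability $\kappa$. If $X<2x/5$, then $x'=x-X/2$ and
$\kappa\le1$. If $X\ge2x/5$, then $x'=2X$ and $|x-X|\le3X/2$, so
$\kappa\le3/4$.

\subsubsection{Validity and second moment of $N$}

Let $K=38\,\E[X^2]/m$, $y=x+K$ and $y'=x'+K$. In both cases above,
\[
\kappa y'^2\le y^2-yX+19X^2 .
\]
In the first case, this follows from $y'=y-X/2$. In the second case,
$\kappa y'^2\le\frac34(2X+y)^2$, and
$y^2-yX+19X^2-\frac34(2X+y)^2=(y/2-4X)^2\ge0$.

Write $y_n=x_n+K$. Since $y_n\ge K$, we obtain
$\E[\kappa_{n+1}y_{n+1}^2\mid\F_n]\le y_n^2-my_n/2$. As $\kappa_{n+1}\le1$, the
Cauchy--Schwarz inequality then gives
$\E[\kappa_{n+1}y_{n+1}\mid\F_n]\le y_n-m/4$. We multiply these two inequalities
by $\Pi_n$, take expectations and sum, to get
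\[
\sum_{n\ge0}\E[\Pi_ny_n]\le\frac{2y_0^2}m,\qquad
\sum_{k\ge n}\E[\Pi_k]\le\frac4m\E[\Pi_ny_n].
\]
Therefore
\[
\E[N^2]=\sum_{k\ge0}(2k+1)\E[\Pi_k]\le2\sum_{n\ge0}\sum_{k\ge n}\E[\Pi_k]
\le\frac{16y_0^2}{m^2},
\]
which is the stated bound. Moreover, $\bar S=N/x_0$ is square-integrable, and
$\E|M_n|=\E[\Pi_nx_n]/x_0\to0$. By Lemma~\ref{lem:valid}(a), the estimator is
valid at $P$. We have not used $\sigma^2>0$, so the estimator is turnkey.

\subsubsection{Tail of $N$}

For $v\ge0$, we have
\[
\max\big(e^{-v/4},\tfrac34e^v\big)\le1-v/4+3h(v).
\]
For the first term, use $e^{-v/4}\le1-v/4+v^2/32$. For the second, use
$v-1/4\le v^2\le2h(v)$. For any $\ell>0$, the two cases above now give
\[
\kappa\,e^{\ell(x'-x)/2}\le\max\big(e^{-\ell X/4},\tfrac34e^{\ell X}\big)
\le1-\ell X/4+3h(\ell X).
\]
By induction,
\begin{equation}\label{eq:tail}
\pr(N>n)\le\E[\Pi_ne^{\ell x_n/2}]
\le e^{\ell x_0/2}\big\{1-\ell m/4+3\,\E[h(\ell X)]\big\}^n .
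\end{equation}
Let $\rho=\min\{1,\rtk(P)\}$, which we may assume to be positive, and let
$\ell=\rho/(600m)$. By Lemma~\ref{lem:mgf}, the expression in braces is at most
$1-\ell m/8=1-\rho/4800$. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}\label{app:dichotomy}

If a turnkey estimator has a positive exponent at $P$, then $\rtk(P)>0$ by
Proposition~\ref{prop:lower}. Lemma~\ref{lem:mgf} then shows that $X$ has an
exponential moment. Conversely, if $X$ has an exponential moment, then
$\E[h(\ell X)]=O(\ell^2)$ as $\ell\to0$. By \eqref{eq:tail}, Algorithm~1 has a
positive exponent at $P$.

For a non-adaptive estimator, the exponent does not depend on the input law. If
the estimator is turnkey, Proposition~\ref{prop:lower} bounds this exponent by
$\rna(Q)$ for every non-degenerate $Q\in\PP$, and $\inf_Q\rna(Q)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:price}}\label{app:price}

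All limits are as $t\to\infty$. From $\rna=\log(1+m^2/\sigma^2)$, we find that
$\rna(P_{1/2})$ and $\rna(P_{1/t^2})$ tend to $\log2$, and that
$\rna(P_{1/t})\sim4/t$. Since $\rtk\le\rna$, the first claim follows.

Next we bound two of the optimal exponents from below. Taking $a=1/t$ in
\eqref{eq:Lambda} gives $\rtk(P_{1/2})\ge\log2$. For $P_{1/t^2}$ and $s\ge2$,
take $a=(1+t^{1/s})/t$. Then $a\le1$ for $t\ge4$, and $sa\ge(\log t)/t$. Hence
\[
\E|1-aX|^s\le e^{-sa}+t^{-2}\cdot t\le e^{-(\log t)/t}+1/t ,
\]
so that $\rtk(P_{1/t^2})\ge(1-o(1))(\log t)/t$.

Consider a sequence of $n$ inputs, $k$ of which equal $t$. Its probability under
$P_{1/t}$ is at most $2^nt^{-k}$ times its probability under $P_{1/2}$. It is
also at most $t^k$ times its probability under $P_{1/t^2}$. We use the first
bound when $k\ge n/(2t)$, and the second one otherwise:
\[
\pr_{P_{1/t}}(N>n)\le t^{-n/(2t)}\,2^n\,\pr_{P_{1/2}}(N>n)
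+t^{n/(2t)}\,\pr_{P_{1/t^2}}(N>n).
\]
If a turnkey estimator attained $\rtk$ at both $P_{1/2}$ and $P_{1/t^2}$, its
exponent at $P_{1/t}$ would therefore be at least
\[
\min\Big\{\frac{\log t}{2t},\ \rtk(P_{1/t^2})-\frac{\log t}{2t}\Big\}
=\Big(\frac12-o(1)\Big)\frac{\log t}t .
\]
For large $t$, this exceeds $\rna(P_{1/t})\ge\rtk(P_{1/t})$, which contradicts
Proposition~\ref{prop:lower}. \qed

\end{document}
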